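\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\trdeg}{trdeg}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[Conjugate phaseless sampling at density four]{Conjugate phaseless sampling at density four in complex spline and shift-invariant spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen and Wang showed that the conjugate phase retrievable complex splines of order $N\ge3$ are determined by phaseless Hermite samples of total density $4N-6$. We reduce the density to $4$ for every order. The modulus of the function is sampled on one fixed generic set of density $4$, and the modulus of the derivative on any set that is unbounded in both directions, however sparse. No derivative samples are needed for splines vanishing at infinity, or for bounded splines of order $N\ge5$. Every successful sampling scheme has density at least $4-7/(N+1)$, so $4$ is the smallest constant valid for all orders, and for $N=3$ the optimal density is exactly $3$. For generators of support length $L$ with the spanning property of Chen and Wang, we replace their density $L(L+1)/2$ by $L$, which is optimal in that class, and by $4$ when the generator is analytic between consecutive integers.
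\end{abstract}

\maketitle

{\bf Keywords} conjugate phase retrieval; shift-invariant space; B-spline; Hermite sampling; sampling density.

\section{Introduction}

This paper asks how many phaseless samples $|f(\lambda)|$, $\lambda\in\Lambda$, and $|f'(\lambda')|$, $\lambda'\in\Lambda'$, are needed per unit length to identify a function $f$ in the complex shift-invariant space
\[
\mathcal S(\phi):=\Big\{\sum_{k\in\Z}c_k\phi(\cdot-k):\ c_k\in\C\Big\}.
\]
The generator $\phi$ is real-valued, continuous and compactly supported, and no decay of the coefficients is assumed. Identification is always understood up to a unimodular constant and conjugation. The \emph{density} of the pair $(\Lambda,\Lambda')$ is the limit of
\[
\frac{\#(\Lambda\cap[a,b])+\#(\Lambda'\cap[a,b])}{b-a}
\]
as $b-a\to\infty$, and its \emph{lower density} is the lower limit. Our main example is the space $\mathcal B_N=\mathcal S(B_N)$ generated by the B-spline of order $N\ge3$. It consists of the $C^{N-2}$ functions that are polynomials of degree at most $N-1$ between consecutive integers.

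Phase retrieval from frame coefficients goes back to Balan, Casazza and Edidin \cite{BCD06}. Real measurement vectors cannot tell a signal from its conjugate. This led Evans and Lai \cite{EL20} to conjugate phase retrieval, and they proved that $4N-6$ generic real vectors suffice in $\C^N$. See \cite{McD04,LLW21} for entire and bandlimited functions, and \cite{CCS22,CWX25} for vector-valued functions and for relative magnitudes along the edges of a graph. For a Gaussian generator, Chen and Cheng \cite{CC24} recover functions with decaying coefficients from the values of both $|f|$ and $|f'|$ on a set of lower density greater than $2$.

For compactly supported generators, more is known in the real case. Nonseparable real splines of order $N$ are determined up to a sign by $2N-1$ samples per unit interval \cite{CCSW20}. Sun \cite{Sun21} characterized all sampling sets with this property, and his result shows that density $2$ suffices for every order. For complex splines he showed that the modulus $|f|$ can be recovered linearly at density $N$ \cite{Sun17}. Li and Sun \cite{LS20} recover a given causal signal almost surely from random samples of density $3$, for a class of complex-valued generators with no conjugation ambiguity.

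The work closest to ours is that of Chen and Wang \cite{CW23}. They recover all conjugate phase retrievable functions at density $L(L+1)/2$ when $\phi$ has support length $L$ and a spanning property \cite[Theorem 3.1]{CW23}. In $\mathcal B_N$ they use $2N-1$ samples of $|f|$ and $2N-5$ samples of $|f'|$ in every unit interval \cite[Theorem 4.1]{CW23}. To our knowledge, these are the lowest densities available for this problem. They grow with the support length because each unit interval is treated on its own. We show that a density independent of the support length is enough for the same class of functions.

In Section \ref{local.sec}, we count the degrees of freedom of $|f|^2-|g|^2$ along a run of unit intervals, see Theorem \ref{count.thm}. In Section \ref{sampling.sec}, we obtain density $L$ under the spanning property of \cite{CW23} and density $4$ under its local version, see Theorem \ref{span.thm} and Example \ref{span.ex}. We also prove the lower bound $4-7/(L+1)$ for arbitrary Hermite samples, and the lower bound $3$ when $L=3$, see Theorem \ref{lower.thm}.

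B-splines do not have the spanning property, and a complex polynomial is in general not determined by its modulus. In Section \ref{spline.sec}, we show that such an ambiguity can cross a knot only by a reflection in a four-dimensional indefinite space. This leads to our main result, Theorem \ref{main.thm}: density $4$ suffices in $\mathcal B_N$ for every $N\ge 3$, with arbitrarily sparse derivative samples, and with none if $f$ vanishes at infinity. Theorems \ref{periodic.thm} and \ref{arbitrary.thm} are versions for periodic sets and for arbitrary sets, and each of them contains \cite[Theorem 4.1]{CW23}. Our results concern uniqueness only. For a fixed $N\ge4$ they place the optimal density in $[4-7/(N+1),4]$, and we do not determine its exact value.

Several of our tools are adapted from earlier work. Dimension counting for generic measurements is used in \cite{BCD06,EL20}, and algebraic independence is the usual notion of genericity in rigidity theory \cite{JJ05}. The identification of $\C$ with $\R^2$ follows \cite{CCS22,CW23}. The use of a constant sampling rate with extra points in both directions is modelled on \cite{Sun21}.

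\section{Local and global conjugate phase retrieval}\label{local.sec}

Write $\phi_k=\phi(\cdot-k)$, $I_j=(j,j+1)$ and $J_j=\{j-L+1,\ldots,j\}$. We call the intervals $I_j$ \emph{cells}. Throughout the paper, $\phi$ is a real-valued continuous function vanishing outside $[0,L]$, where $L\ge3$, and the shifts $\phi_k$, $k\in J_j$, are linearly independent on $I_j$. This holds for $B_N$ with $L=N$. Derivative samples are allowed only when $\phi\in C^1$.

Identify $\C$ with $\R^2$. The maps $u\mapsto\xi u$ and $u\mapsto\xi\bar u$ with $|\xi|=1$ then form the orthogonal group $O(2)$. We write $f\sim g$ on a set $A$ if $g=Uf$ on $A$ for some $U\in O(2)$. For $f=\sum c_k\phi_k$ and $g=\sum d_k\phi_k$, linear independence gives
\begin{equation}\label{coef.eq}
f\sim g\text{ on }I_j\iff d_k=U_jc_k\text{ for all }k\in J_j\text{ and some }U_j\in O(2).
\end{equation}

Call $f\in\mathcal S(\phi)$ \emph{rigid} if every $g\in\mathcal S(\phi)$ with $f\sim g$ on each cell satisfies $f\sim g$ on $\R$. By \eqref{coef.eq}, $f$ is rigid in each of the following cases: any two consecutive coefficients are linearly independent over $\R$; all coefficients are real and nonzero; or all nonzero coefficients have indices in one set $J_j$.

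A function that is not rigid is not determined even by $|f|$ and $|f'|$ on the whole line. Thus the rigid functions form the largest class that any samples can determine, and they include all functions recovered in \cite{CW23}. When $\mathcal S(\phi)$ is locally conjugate phase retrievable on the cells, they are exactly the conjugate phase retrievable functions studied in \cite[Theorem 2.1]{CW23}. We say that $(\Lambda,\Lambda')$ \emph{does conjugate phase retrieval} in $\mathcal S(\phi)$ if, for every rigid $f$ and every $g\in\mathcal S(\phi)$,
\[
|f|=|g|\text{ on }\Lambda\ \text{ and }\ |f'|=|g'|\text{ on }\Lambda'\quad\Longrightarrow\quad f\sim g\text{ on }\R.
\]
We omit $\Lambda'$ when it is empty.

Equip $\R^4=\C\times\C$ with the symmetric bilinear form of signature $(2,2)$,
\[
[(u,v),(u',v')]=\Re(u\overline{u'})-\Re(v\overline{v'}).
\]
An \emph{isometry} is a real linear map preserving this form. A vector or a subspace is \emph{null} if the form vanishes on it. A null subspace is the graph of a norm-preserving linear map defined on a subspace of $\R^2$, so it lies in the graph of some $U\in O(2)$. These graphs are the null planes, and each null plane equals its own orthogonal complement.

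Given $f,g\in\mathcal S(\phi)$, we shall always write
\[
F=(f,g)=\sum_kz_k\phi_k,\qquad z_k=(c_k,d_k),\qquad p=[F,F]=|f|^2-|g|^2 .
\]
Each cell $I_j$ is of exactly one of three types:
\begin{itemize}
\item \emph{trivial}, if $f\sim g$ on $I_j$, that is, if $\spn F(I_j)=\spn\{z_k:k\in J_j\}$ is null;
\item \emph{active}, if $p\not\equiv0$ on $I_j$;
\item \emph{hidden}, if $p\equiv0$ on $I_j$ but the cell is not trivial.
\end{itemize}
To prove that a pair does conjugate phase retrieval, it is enough to show that equality of the samples makes every cell trivial.

Let $\trdeg K$ be the transcendence degree of a field $K$ over $\Q$. We call $\Lambda\subset\R\setminus\Z$ \emph{generic} for $\phi$ if the following holds. For every field $K\subset\R$ and every function $P=\sum_{k,l}X_{kl}\phi_k\phi_l$ with $X_{kl}\in K$, at most $\trdeg K$ points of $\Lambda$ are zeros of $P$ lying in cells where $P\not\equiv0$. Our sets of density four will be generic sets with
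\begin{equation}\label{four.eq}
\begin{split}
&\#(\Lambda\cap I_j)\ge4\ \text{ for all }j\in\Z,\\
&\#(\Lambda\cap I_j)\ge5\ \text{ for infinitely many }j>0\text{ and infinitely many }j<0.
\end{split}
\end{equation}

\begin{theorem}\label{count.thm}
Let $\Lambda$ be generic for $\phi$, and let $f,g\in\mathcal S(\phi)$ satisfy $|f|=|g|$ on $\Lambda$. Suppose that the $n=b-a\ge1$ cells $I_a,\ldots,I_{b-1}$ are active. Then
\begin{itemize}
\item[(i)] $\#(\Lambda\cap(a,b))\le4n+4(L-1)$;
\item[(ii)] $\#(\Lambda\cap(a,b))\le4n-1$ if $I_{a-1}$ and $I_b$ are trivial.
\end{itemize}
In particular, if \eqref{four.eq} holds, then every half-line contains a cell that is not active.
\end{theorem}

The proof uses coordinates adapted to two null subspaces.

\begin{lemma}\label{normal.lem}
Let $E_-,E_+\subset\R^4$ be null subspaces. There are linear coordinates $h_1,h_2,s_1,s_2$ on $\R^4$ in which the quadratic form is $h_1s_1+h_2s_2$, such that $h_1=h_2=0$ on $E_+$ and, for each $i\in\{1,2\}$, one of $h_i,s_i$ vanishes on $E_-$.
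\end{lemma}

\begin{proof}
We may take $E_\pm$ to be the graphs of $U_\pm\in O(2)$. After the isometry $(u,v)\mapsto(u,U_+^{-1}v)$, we may take $U_+$ to be the identity. Put $h=u-v$ and $s=u+v$. Then the quadratic form is the Euclidean product $\langle h,s\rangle$, and $h=0$ on $E_+$.

If $U_-$ is the identity, then $h=0$ on $E_-$. If $U_-$ is a reflection, take the components of $h$ and $s$ in an orthonormal basis of eigenvectors for the eigenvalues $1,-1$. Then $h_1=s_2=0$ on $E_-$. If $U_-u=\xi u$ with $\xi\ne1$, then on $E_-$ we have $s=\frac{1+\xi}{1-\xi}h=i\tau h$ with $\tau\in\R$. Replacing $s$ by $s-i\tau h$ preserves $\langle h,s\rangle$ and gives $s=0$ on $E_-$.
\end{proof}

If $I_{a-1}$ and $I_b$ are trivial, we apply the lemma to $E_-=\spn F(I_{a-1})$ and $E_+=\spn F(I_b)$. The coordinates of $F$ are then real-valued functions $h_i,s_i\in\mathcal S(\phi)$ with
\begin{equation}\label{normal.eq}
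p=h_1s_1+h_2s_2,\qquad h_i|_{I_b}=0,\qquad h_i|_{I_{a-1}}=0\ \text{ or }\ s_i|_{I_{a-1}}=0\qquad(i=1,2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{count.thm}]
Only the $n+L-1$ indices $a-L+1\le k\le b-1$ contribute on $(a,b)$, and we count only coefficients with these indices. The entries of the corresponding vectors $z_k$ generate a field of transcendence degree at most $4(n+L-1)$. This proves (i).

For (ii), use \eqref{normal.eq} and fix $i$. The coefficients of $h_i$ vanish on $J_b$, which leaves $n$ of them. If $s_i|_{I_{a-1}}=0$, then $n$ coefficients of $s_i$ are left as well. Suppose instead that $h_i|_{I_{a-1}}=0$. Then only the coefficients of $h_i$ with $a\le k\le b-L$ are left. For $n<L$ the product $h_is_i$ vanishes on $(a,b)$ and may be dropped. For $n\ge L$ it involves $(n-L+1)+(n+L-1)=2n$ coefficients.

Hence $p|_{(a,b)}$ is expressed through at most $4n$ real coefficients, not all zero. Dividing them by a nonzero one multiplies $p$ by a positive constant, and the quotients generate a field of transcendence degree at most $4n-1$. Genericity gives (ii).
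\end{proof}

\section{Conjugate phaseless sampling in a complex shift-invariant space}\label{sampling.sec}

\subsection{Sufficient densities}

For $A\subset(0,1)$, let
\[
\Phi(x)=(\phi_k(x))_{k\in J_0},\qquad W_{\phi,A}=\spn\{\Phi(x)\Phi(x)^T:x\in A\},
\]
and let $\mathbb H_L$ be the space of real symmetric $L\times L$ matrices. The equality $W_{\phi,A}=\mathbb H_L$ says that the products $\phi_k\phi_l$, with $k\le l$ in $J_0$, are linearly independent on $A$.

\begin{theorem}\label{span.thm}
Assume that $W_{\phi,(0,1)}=\mathbb H_L$.
\begin{itemize}
\item[(i)] Some set of density $L$ does conjugate phase retrieval in $\mathcal S(\phi)$.
\item[(ii)] Every generic set satisfying \eqref{four.eq} does conjugate phase retrieval in $\mathcal S(\phi)$.
\item[(iii)] Suppose that $W_{\phi,A}=\mathbb H_L$ for all open subintervals $A$ of some open interval $A_0\subset(0,1)$. Then there is a generic set of density $4$ satisfying \eqref{four.eq}.
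\end{itemize}
\end{theorem}

The first assumption is the spanning property of \cite[Theorem 3.1]{CW23}. It implies the hypothesis of (iii) whenever $\phi$ is real analytic on each cell, for instance a polynomial on each cell.

\begin{proof}
If $p\equiv0$ on $I_j$, the spanning property gives $[z_k,z_l]=0$ for $k,l\in J_j$. So there are no hidden cells.

(i) Choose $L(L+1)/2$ points of $I_0$ forming a uniqueness set for the span of the products $\phi_k\phi_l$ on $I_0$. If $p$ vanishes there, then $I_0$ is trivial. If $j>0$ and $I_{j-1}$ is trivial, then $p|_{I_j}$ lies in the $L$-dimensional space spanned by $\phi_j\phi_k$, $k\in J_j$. Choose $L$ points of $I_j$ forming a uniqueness set for this space. For $j<0$, do the same with the products $\phi_{j-L+1}\phi_k$, $k\in J_j$. By induction, all cells are trivial when $p$ vanishes at the chosen points.

(ii) Suppose that $|f|=|g|$ on $\Lambda$ and that some cell is active. By the last assertion of Theorem \ref{count.thm}, it belongs to a finite maximal run of active cells. The two neighbours of this run are trivial, so Theorem \ref{count.thm}(ii) contradicts \eqref{four.eq}.

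(iii) Let $j_1,j_2,\ldots$ list the integers $\pm2^k$, $k\ge1$, five times each and all other integers four times each. Let $K_0$ be the algebraic closure of $\Q$ in $\C$. Given a countable algebraically closed field $K_{i-1}\subset\C$, choose $t_i\in A_0$ so that the numbers
\begin{equation}\label{products.eq}
\phi_k(t_i)\phi_l(t_i),\qquad k\le l\text{ in }J_0,
\end{equation}
are linearly independent over $K_{i-1}$. This is possible by Baire's theorem, since each of the countably many nontrivial relations holds on a closed nowhere dense subset of $A_0$. Let $K_i$ be the algebraic closure of $K_{i-1}(\Phi(t_i))$ in $\C$. The points $t_i$ are distinct, so $\Lambda=\{j_i+t_i:i\ge1\}$ has density $4$ and satisfies \eqref{four.eq}.

Let $K$ and $P$ be as in the definition of a generic set, with $\trdeg K<\infty$. Let $\delta_i$ be the transcendence degree of the compositum $KK_i$ over $K_i$. Then $\trdeg K=\delta_0\ge\delta_1\ge\cdots\ge0$. If $\delta_i=\delta_{i-1}$, the fields $KK_{i-1}$ and $K_i$ are algebraically independent over $K_{i-1}$. Algebraically independent extensions of an algebraically closed field are linearly disjoint \cite[Chapter VIII, \S4]{Lang}. So in this case the numbers \eqref{products.eq} are linearly independent over $K$, and $P(j_i+t_i)=0$ forces $P\equiv0$ on $I_{j_i}$. Every zero $j_i+t_i$ of $P$ in a cell where $P\not\equiv0$ therefore gives $\delta_i<\delta_{i-1}$. There are at most $\delta_0$ such zeros, and $\Lambda$ is generic.
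\end{proof}

The next example shows that the density $L$ in (i) cannot be lowered without a further hypothesis.

\begin{example}\label{span.ex}
Define $\phi$ by $\Phi(x)=\sum_v\beta_v(x)v$, $0<x<1$. Here $v$ runs through the standard basis vectors $e_k$ and the differences $e_k-e_l$, $k<l$, and the $\beta_v$ are nonzero continuous functions with disjoint compact supports in $(0,1)$. Then $W_{\phi,(0,1)}=\mathbb H_L$. Each sample $|f(\lambda)|$ is a multiple of some $|c_k|$ or of some $|c_k-c_l|$ with $0<l-k<L$.

All these quantities must be sampled. Only $|c_k-c_l|$ separates the rigid function $\phi_k+\phi_l$ from $\phi_k-\phi_l$. Only $|c_k|$ separates the two rigid functions $\sum_l\phi_l\pm\frac12\phi_k$. Hence every set doing conjugate phase retrieval in $\mathcal S(\phi)$ has lower density at least $L$.
\end{example}

\subsection{Necessary densities}

No spanning property is assumed in this subsection.

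\begin{theorem}\label{lower.thm}
Suppose that $(\Lambda,\Lambda')$ does conjugate phase retrieval in $\mathcal S(\phi)$.
\begin{itemize}
\item[(i)] At least $4L-3$ samples are taken in every interval $(j,j+L+1)$, $j\in\Z$. Hence the lower density is at least $4-\frac7{L+1}$. This remains true if only the compactly supported rigid functions are required to be determined.
\item[(ii)] If $L=3$, the lower density is at least $3$.
\end{itemize}
\end{theorem}

\begin{proof}
Every sample has the form $|\sum_k\alpha_kc_k|$, where the real \emph{sample vector} $\alpha$ is supported in one of the sets $J_j$.

(i) We may take $j=0$. There are $4L-3$ monomials $\alpha_k\alpha_l$ with $k\in\{0,1\}$ and $|k-l|<L$. They all vanish on sample vectors taken outside $(0,L+1)$. If this interval carries fewer than $4L-3$ samples, then some nonzero real quadratic form
\[
Q(\alpha)=\alpha_0\sum_{l=1-L}^{L-1}u_l\alpha_l+\alpha_1\sum_{l=2-L}^{L}v_l\alpha_l
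\]
vanishes on every sample vector. Let $u_L$ and $v_{1-L}$ be real numbers to be chosen, and set all remaining $u_l,v_l$ to zero. Put $\eta_0=1$, $\eta_1=i$ and $\eta_l=0$ otherwise, and define
\[
c_l=u_l+iv_l+\tau\eta_l,\qquad d_l=u_l+iv_l-\tau\eta_l,\qquad\tau>0.
\]
If $\alpha$ is supported in some $J_j$, then $\alpha_0\alpha_L=\alpha_1\alpha_{1-L}=0$, and so
\[
\Big|\sum_l\alpha_lc_l\Big|^2-\Big|\sum_l\alpha_ld_l\Big|^2=4\tau Q(\alpha).
\]
Thus $f=\sum c_l\phi_l$ and $g=\sum d_l\phi_l$ have the same samples. Since $Q(\alpha)\ne0$ for some $\alpha$ supported in a set $J_j$, we have $f\not\sim g$ by \eqref{coef.eq}.

It remains to make $f$ rigid. Take $\tau$ so large that $c_0,c_1$ are linearly independent over $\R$, $\Re c_0\ne0$ and $\Im c_1\ne0$. Then choose $u_L$ and $v_{1-L}$ so that $c_L\in\R c_1$ and $c_{1-L}\in\R c_0$. Let a sequence $\tilde c$ satisfy $\tilde c_k=U_jc_k$ on $J_j$ for every $j$, where $U_j\in O(2)$. The sets $J_1,\ldots,J_{L-1}$ contain $0$ and $1$, so $U_1=\cdots=U_{L-1}=:U$. Hence $\tilde c_k=Uc_k$ for $2-L\le k\le L-1$. This extends by linearity to $k=L$ and $k=1-L$, because $1,L\in J_L$ and $0,1-L\in J_0$. All other coefficients vanish, so $f$ is rigid. This is a contradiction.

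(ii) The rigid function $\phi_k+\phi_{k+2}$ must be separated from $\phi_k-\phi_{k+2}$. So for each $k$ there is a sample vector supported in $\{k,k+1,k+2\}$ with $\alpha_k\alpha_{k+2}\ne0$.

Suppose that the lower density is less than $3$. The symmetric matrices $X$ supported on $n$ consecutive indices, with $X_{kl}=0$ for $|k-l|>2$, form a space of dimension $3n-3$. Only samples from an interval of length $n+2$ involve those indices. Hence there is such an $X\ne0$ with $\alpha^TX\alpha=0$ for all sample vectors. We construct $z_k\in\R^4$ such that
\begin{equation}\label{realize.eq}
[z_k,z_l]=X_{kl}\ \text{ for }|k-l|\le2,\qquad E_k:=\spn\{z_k,z_{k+1}\}\text{ is a plane}.
\end{equation}

To the left of the support of $X$, let $z_k$ alternate between two basis vectors of a null plane. Suppose that the vectors up to $z_{k+1}$ have been constructed. There is a null plane $\Pi$ with $\Pi\cap E_k=\{0\}$. Indeed, if $E_k$ is the graph of $U\in O(2)$, take the graph of $-U$. Otherwise $E_k$ contains at most two null lines, each lying in the graph of exactly one rotation, and we take the graph of another rotation.

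Let $\alpha$ be the sample vector found above for $k$. Since $\Pi^\perp=\Pi$, the pairing between $\Pi$ and $E_k$ is nondegenerate. Choose $w\in\Pi$ with $[w,z_l]=(X\alpha)_l$ for $l=k,k+1$, and define $z_{k+2}$ by
\[
w=\alpha_kz_k+\alpha_{k+1}z_{k+1}+\alpha_{k+2}z_{k+2}.
\]
Then $[z_{k+2},z_l]=X_{k+2,l}$ for $l=k,k+1$. The same follows for $l=k+2$ from $[w,w]=0=\alpha^TX\alpha$. As $\alpha_k\ne0$, the vectors $z_{k+1},z_{k+2}$ are linearly independent modulo $\Pi$. This proves \eqref{realize.eq}.

The negative definite planes form a nonempty open subset of the Grassmannian. By Baire's theorem, one of them meets every $E_k$ only in $0$. After an isometry, we may assume that it is $\{0\}\times\C$. Write $z_k=(c_k,d_k)$. Then any two consecutive $c_k$ are linearly independent over $\R$, so $f=\sum c_k\phi_k$ is rigid. By \eqref{realize.eq}, $g=\sum d_k\phi_k$ has the same samples as $f$, and $f\not\sim g$ because $X\ne0$. This is again a contradiction.
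\end{proof}

\section{Conjugate phaseless Hermite sampling in a complex spline space}\label{spline.sec}

In this section $N\ge3$ and $m=N-1$. Algebraic independence is meant over $\Q$.

\subsection{Sampling theorems in $\mathcal B_N$}

\begin{theorem}\label{main.thm}
Let $\Lambda\subset\R$ be an algebraically independent set satisfying \eqref{four.eq}. Let $f,g\in\mathcal B_N$ satisfy $|f|=|g|$ on $\Lambda$, and assume one of the following:
\begin{itemize}
\item[(a)] $|f'|=|g'|$ on a set $\Lambda'$ that is unbounded above and below;
\item[(b)] $f(x)\to0$ as $|x|\to\infty$;
\item[(c)] $N\ge5$, and there is no half-line on which $f$ is a polynomial of degree at least $2$.
\end{itemize}
Then $f\sim g$ on every cell, and $f\sim g$ on $\R$ if $f$ is rigid. In particular, there are pairs $(\Lambda,\Lambda')$ of density $4$ that do conjugate phase retrieval in $\mathcal B_N$ for all $N\ge3$ at once.
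\end{theorem}

By Theorem \ref{lower.thm}(i), no density smaller than $4$ is sufficient for all orders, even for compactly supported functions. For each $N\ge7$, density $3$ is insufficient. Condition (b) covers $\mathcal B_N\cap L^r(\R)$ for $r<\infty$, and (c) covers all bounded splines of order at least five. In these classes the modulus alone determines exactly the rigid functions, although $\mathcal B_N$ does not satisfy the local hypothesis of \cite[Theorem 2.1]{CW23}.

\begin{example}
Points drawn independently and uniformly from the cells are algebraically independent with probability one. For an explicit set, enumerate $(\frac18+\frac14\Z)\cup\{\frac12\pm2^k:k\ge1\}$ as $r_1,r_2,\ldots$, let $\pi_n$ be the $n$th prime, and put
\[
\Lambda=\big\{r_n+\tfrac1{10}e^{-\sqrt{\pi_n}}:n\ge1\big\},\qquad\Lambda'=\{\pm2^k:k\ge1\}.
\]
The set $\Lambda$ is algebraically independent by the Lindemann--Weierstrass theorem. It is separated and satisfies \eqref{four.eq}, and the pair has density $4$.

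Derivative samples cannot be dropped for all splines: the rigid function $x^2+1$ has the same modulus as $(x+i)^2$.
\end{example}

Periodic sets come arbitrarily close to density four.

\begin{theorem}\label{periodic.thm}
Let $T\ge1$ be an integer. Let $\Gamma$ consist of any $2N-1$ points of $I_0$ and of four points in each of $I_1,\ldots,I_{T-1}$. Let $\Gamma'$ consist of any $2N-5$ points of $I_0$. If the $4(T-1)$ points outside $I_0$ avoid the zero set of a nonzero polynomial depending only on $N$ and $T$, then $(\Gamma+T\Z,\Gamma'+T\Z)$ does conjugate phase retrieval in $\mathcal B_N$. Its density is $4+(4N-10)/T$.
\end{theorem}

With no condition on the position of the points within the cells, density $N$ and finitely many derivative samples are enough.

\begin{theorem}\label{arbitrary.thm}
Suppose that $\#(\Lambda\cap I_j)\ge N$ for all $j$, and that $\sum_j(\#(\Lambda\cap I_j)-N)\ge N-1$. Let $\Lambda'\subset\R$ have at least $2N-5$ points in total. Then $(\Lambda,\Lambda')$ does conjugate phase retrieval in $\mathcal B_N$.
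\end{theorem}

Together with Theorem \ref{lower.thm}(ii), this shows that the optimal density for $\mathcal B_3$ is exactly $3$.

The three theorems rest on the following lemmas, which are proved in Section \ref{lemmas.sec}. Let $F_j$ be the $\R^4$-valued polynomial that agrees with $F=(f,g)$ on $I_j$, and put
\[
V_j=\{[F_j,w]:w\in\R^4\},\qquad q=[F',F']=|f'|^2-|g'|^2.
\]
Thus $V_j$ is a space of real polynomials, and $\dim V_j=\dim\spn F(I_j)\le4$.

\begin{lemma}\label{hidden.lem}
Let $I_j$ be a hidden cell.
\begin{itemize}
\item[(i)] $[F_j,w]\not\equiv0$ for every null vector $w\ne0$, and $\dim V_j\ge3$.
\item[(ii)] $q|_{I_j}$ is a nonzero polynomial of degree at most $2N-6$.
\item[(iii)] Let $I_l$ share the endpoint $k$ with $I_j$, and suppose that $I_l$ is not active. Then $F_l=RF_j$ for an isometry $R$. In particular $I_l$ is hidden, $V_l=V_j$, and $q$ is given by the same polynomial on both cells. If $F_l\ne F_j$, then $(x-k)^m\in V_j$.
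\end{itemize}
\end{lemma}

\begin{lemma}\label{bounded.lem}
Let $I_{a-1}$ and $I_b$ be trivial, where $a<b$. If $p$ vanishes on an algebraically independent set with at least four points in each of $I_a,\ldots,I_{b-1}$, then all these cells are trivial.
\end{lemma}

\begin{lemma}\label{unbounded.lem}
If $p$ vanishes on an algebraically independent set satisfying \eqref{four.eq}, then either every cell is trivial, or all cells of some half-line are hidden.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main.thm}]
By Lemma \ref{unbounded.lem}, it suffices to rule out a half-line $H$ whose cells are all hidden. On such a half-line, the continuous function $q$ is a single nonzero polynomial by Lemma \ref{hidden.lem}.

In case (a), $q$ has infinitely many zeros in $H$, which is impossible.

In case (b), $|g|=|f|$ tends to zero along $H$. Differentiation is bounded on the polynomials of degree at most $m$ on a unit interval, so $f'$ and $g'$ also tend to zero along $H$. Then so does $q$, which is impossible.

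In case (c), the space $V=V_j$ is the same for all cells of $H$. It contains $(x-k)^m$ for every integer $k$ between two such cells at which the polynomial piece of $F$ changes. Any five of the polynomials $(x-k)^m$ are linearly independent because $N\ge5$, whereas $\dim V\le4$. Hence $F$ is a polynomial on a smaller half-line. Its degree is at least $2$ since $\dim V\ge3$. There $f$ and $g$ have equal moduli and hence equal degrees, which contradicts (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{periodic.thm}]
Suppose that $f$ and $g$ have the same samples. On each cell $I_{kT}$, the polynomial $p$ has degree at most $2N-2$ and $2N-1$ zeros, so it vanishes. There $q$ has $2N-5$ zeros, so the cell is trivial by Lemma \ref{hidden.lem}(ii). This settles $T=1$.

For $T\ge2$, let $B$ be the set of tuples in $I_1^4\times\cdots\times I_{T-1}^4$ for which there are $f,g$ such that $p$ vanishes at all entries, $I_0$ and $I_T$ are trivial, and some cell between them is not. These conditions involve finitely many coefficients of $f$ and $g$, so $B$ is semialgebraic by the Tarski--Seidenberg theorem \cite{BPR}. By Lemma \ref{bounded.lem}, it misses the dense set of algebraically independent tuples. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. For tuples outside this zero set, translation by $T\Z$ shows that equality of the samples makes all cells trivial.
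\end{proof}

\begin{proof}[Proof of Theorem \ref{arbitrary.thm}]
Suppose that $f$ and $g$ have the same samples. We first show that $p\equiv0$. This step is a form of Sun's sampling theorem for $|f|^2$ \cite[Theorem 1.3]{Sun17}, and we include a short proof.

For a nonzero real polynomial $P$ of degree at most $2m$, let $\sigma(x)\in[0,2m]$ be the number of sign changes in $(P(x),\ldots,P^{(2m)}(x))$, with zeros deleted. By the Budan--Fourier theorem \cite{BPR}, $P$ has at most $\sigma(j)-\sigma(j+1)$ zeros in $I_j$. Since $p\in C^{m-1}$, the sequences of two adjacent pieces of $p$ at their common endpoint differ only in the last $N$ entries. So $\sigma$ increases by at most $N$ across a knot. It follows that $p$ has at most $2m+N(n-1)=Nn+N-2$ zeros in $n$ consecutive active cells. By the assumption on $\Lambda$, some cell is therefore not active.

On a neighbouring cell, $p$ is $(x-k)^m$ times a polynomial of degree at most $m$, where $k$ is the common endpoint. That polynomial has $m+1$ zeros and so vanishes. By induction $p\equiv0$.

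If one cell were hidden, Lemma \ref{hidden.lem} would show that all cells are hidden and that $q$ is a nonzero polynomial of degree at most $2N-6$ on $\R$. But $q$ vanishes on $\Lambda'$. Hence all cells are trivial.
\end{proof}

\subsection{Proofs of the lemmas}\label{lemmas.sec}

\begin{proof}[Proof of Lemma \ref{hidden.lem}]
We use the fact that a polynomial curve contained in a finite union of subspaces lies in one of them.

(i) If $w\ne0$ is null, the form induced on $w^\perp/\R w$ has signature $(1,1)$. The null vectors of $w^\perp$ therefore fill two null planes. If $[F_j,w]\equiv0$, the curve $F_j$ lies in one of them, and $I_j$ is trivial. This proves the first claim. Next, the form does not vanish identically on $\spn F(I_j)$. If this space had dimension at most $2$, its null vectors would lie in at most two null lines. The curve would lie in one of them, and again $I_j$ would be trivial.

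(ii) This is the polynomial case of McDonald's theorem \cite{McD04}, with the degree count of \cite[Lemma 4.2]{CW23}. Write $F_j=ux^m+vx^{m-1}+\cdots$. From $p\equiv0$ we get $[u,u]=[u,v]=0$, so $\deg q\le2m-4=2N-6$. Suppose that $q\equiv0$ on $I_j$. Then $f'\bar f$ and $g'\bar g$ have equal real parts and equal moduli there. Their imaginary parts are polynomials, so they agree up to one sign. As $|f|=|g|\not\equiv0$, the quotient $g'/g$ equals $f'/f$ or $\bar f'/\bar f$. Hence $f\sim g$ on $I_j$, a contradiction.

(iii) We have $F_l=F_j+w(x-k)^m$ for some $w\in\R^4$, and we may assume $w\ne0$. Since $[F_l,F_l]=[F_j,F_j]=0$,
\[
2[F_j,w]+[w,w](x-k)^m=0.
\]
By (i), $[w,w]\ne0$. Hence $(x-k)^m\in V_j$ and
\[
F_l=F_j-2\frac{[F_j,w]}{[w,w]}\,w .
\]
So $F_l$ is the image of $F_j$ under the reflection in $w^\perp$.
\end{proof}

Samples in hidden cells carry no information. The point of the two remaining proofs is that each stretch of hidden cells removes at least as many degrees of freedom as it adds. We begin with four observations.

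\smallskip
\emph{Zeros.} A zero of a nonzero polynomial over a field $K$ is algebraic over $K$. Suppose that $p$ vanishes on an algebraically independent set with at least four points in each of $n$ active cells. If, on those cells, the pieces of a fixed nonzero multiple of $p$ have coefficients in $K$, then
\begin{equation}\label{zeros.eq}
\trdeg K\ge4n .
\end{equation}
The pieces of $B_N$ have rational coefficients, so for the same reason algebraically independent sets are generic for $B_N$.

\smallskip
\emph{Equations.} Let $y\in\R^d$ be a common zero of polynomials over $\Q$ whose Jacobian matrix at $y$ has rank at least $\rho$. Then
\begin{equation}\label{jacobian.eq}
\trdeg\Q(y)\le d-\rho .
\end{equation}
Indeed, the derivations of $\Q(y)$ form a vector space of dimension $\trdeg\Q(y)$ over $\Q(y)$ \cite[Chapter VIII, \S5]{Lang}. The map $D\mapsto(Dy_1,\ldots,Dy_d)$ embeds this space in the kernel of the Jacobian matrix.

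\smallskip
\emph{Removal of knots.} If $I_{j-1}$ and $I_j$ are both hidden, write $F_j=R_jF_{j-1}$ as in Lemma \ref{hidden.lem}(iii). Otherwise let $R_j$ be the identity. Define isometries $A_j$, $j\in\Z$, by $A_0=\mathrm{id}$ and $A_jR_j=A_{j-1}$. The difference $A_jF_j-A_{j-1}F_{j-1}$ is zero in the first case, and is $A_j(F_j-F_{j-1})$ in the second. So the polynomials $A_jF_j$ are the pieces of another pair in $\mathcal B_N$, with the same $p$ and the same types of cells. In proving Lemmas \ref{bounded.lem} and \ref{unbounded.lem}, we may therefore assume that
\begin{equation}\label{straight.eq}
F_{j-1}=F_j\quad\text{whenever $I_{j-1}$ and $I_j$ are both hidden.}
\end{equation}

\smallskip
\emph{Blocks.} A \emph{block} is an interval $[a',b']$ with integer endpoints $a'<b'$ whose cells are active, while $I_{a'-1}$ and $I_{b'}$ are not. On a block of length one, $p$ is a nonzero multiple of $(x-a')^m(x-b')^m$ and has no zero in the cell. So a block whose cells contain zeros of $p$ has length at least two. For such a block, the space
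\[
Y=\spn\{(x-k)^m:k\in[a',b']\cap\Z\}
\]
has dimension at least $3$, because $m\ge2$. For a nonzero finite-dimensional space $V$ of polynomials, let $VY$ be the span of all products. Then
\begin{equation}\label{product.eq}
\dim VY\ge\dim V+\dim Y-1\ge\dim V+2 .
\end{equation}
To see this, note that the dimension of a space of polynomials is the number of degrees of its nonzero elements, and that $\#(A+B)\ge\#A+\#B-1$ for nonempty finite sets $A,B\subset\Z$.

\begin{proof}[Proof of Lemma \ref{bounded.lem}]
Suppose that the conclusion fails. After shrinking $[a,b]$, we may assume that none of $I_a,\ldots,I_{b-1}$ is trivial. By Lemma \ref{hidden.lem}(iii), $I_a$ and $I_{b-1}$ are active. Thus $[a,b]$ consists of blocks $[a_\nu,b_\nu]$, $1\le\nu\le r$, separated by hidden cells, where
\[
a=a_1<b_1<a_2<\cdots<a_r<b_r=b.
\]
Theorem \ref{count.thm}(ii) excludes $r=1$, so $r\ge2$. Let $n=\sum_\nu(b_\nu-a_\nu)$, let $Y_\nu$ be the space $Y$ of the $\nu$th block, and let $Z$ be the set of integers in the blocks. Then $\kappa:=\#Z=n+r$. By \eqref{straight.eq}, all knots of $F$ in $[a,b]$ belong to $Z$.

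Write $p$ as in \eqref{normal.eq}. Every nonzero combination of the coordinate functionals $h_1,h_2$ has the form $[\,\cdot\,,w]$, with $w\ne0$ in the null plane $\{h_1=h_2=0\}$. By Lemma \ref{hidden.lem}(i),
\begin{equation}\label{independent.eq}
h_1\text{ and }h_2\text{ are linearly independent on every hidden cell.}
\end{equation}
Since $h_i$ vanishes on $I_b$, we have $h_i=\sum_{k\in Z}\gamma_k(k-x)_+^m$ on $(a-1,b+1)$. We now count the parameters of $h_i$ and $s_i$ on $(a,b)$.

\smallskip
{\bf Case 1:} $s_i|_{I_{a-1}}=0$. On $(a,b)$,
\[
h_i\in\spn\{(k-x)_+^m:k\in Z\setminus\{a\}\},\qquad s_i\in\spn\{(x-k)_+^m:k\in Z\setminus\{b\}\}.
\]
This gives $2\kappa-2$ parameters.

\smallskip
{\bf Case 2:} $s_i|_{I_{a-1}}\ne0$, so that $h_i|_{I_{a-1}}=0$. Then $\sum_{k\in Z}\gamma_k(k-x)^m\equiv0$, and $\gamma\ne0$ by \eqref{independent.eq}. Any $N$ of the polynomials $(k-x)^m$ are linearly independent. So $\kappa>N$, and $\gamma$ lies in a subspace of dimension $\kappa-N$ defined over $\Q$. On $(a,b)$, the function $s_i$ lies in the span of $1,x,\ldots,x^m$ and the functions $(x-k)_+^m$, $k\in Z\setminus\{a,b\}$. This gives $(\kappa-N)+(N+\kappa-2)=2\kappa-2$ parameters again.

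\smallskip
In both cases the spaces have bases whose pieces have rational coefficients. The space for $s_i$ contains the restriction of $(x-k)_+^m$ to $(a,b)$ for every $k\in Z\setminus\{b\}$. Rescale $F$ so that one parameter of $h_1$ equals $1$, and let $y\in\R^{4\kappa-5}$ list the remaining parameters of $h_1,h_2,s_1,s_2$. The coefficients of the pieces of $p$ on $(a,b)$ are polynomials in $y$ over $\Q$.

The cells $I_{b_\nu}$, $1\le\nu\le r-1$, are hidden. So $y$ satisfies the polynomial equations expressing that
\begin{equation}\label{constraints.eq}
h_1s_1+h_2s_2\equiv0\ \text{ on }I_{b_\nu},\qquad1\le\nu\le r-1.
\end{equation}
Vary $s_i$ in the direction $(x-k)_+^m$, where $k$ is an integer in the $\nu$th block and $\nu\le r-1$. The derivative of the left side is $0$ on $I_{b_\mu}$ for $\mu<\nu$, and it is $(x-k)^mh_i(x)$ on $I_{b_\nu}$. Along these directions the Jacobian matrix of \eqref{constraints.eq} is therefore block triangular. Its $\nu$th diagonal block has range $H_\nu Y_\nu$, where $H_\nu$ is spanned by the pieces of $h_1,h_2$ on $I_{b_\nu}$. By \eqref{independent.eq} and \eqref{product.eq}, each diagonal block has rank at least $4$. Now \eqref{jacobian.eq} gives
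\[
\trdeg\Q(y)\le4(n+r)-5-4(r-1)=4n-1,
\]
which contradicts \eqref{zeros.eq}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{unbounded.lem}]
Suppose that some cell is not trivial. By Lemma \ref{bounded.lem}, there cannot be trivial cells on both sides of it. So some half-line contains no trivial cell. The substitution $x\mapsto-x$ preserves $\mathcal B_N$ and the hypotheses, so we may assume that this half-line extends to $+\infty$. If it contains only finitely many active cells, we are done.

Assume that it contains infinitely many. By the last assertion of Theorem \ref{count.thm}, it also contains infinitely many hidden cells. Hence it contains $r=4N+1$ consecutive blocks $[a_\nu,b_\nu]$, separated and followed by hidden cells. Define $n$, $Z$ and $Y_\nu$ as in the previous proof. By \eqref{straight.eq},
\[
F(x)=F_{a_1-1}(x)+\sum_{k\in Z}w_k(x-k)_+^m,\qquad a_1<x<b_r+1,
\]
with $w_k\in\R^4$. Let $y$ list the $4N$ coefficients of $F_{a_1-1}$ and the $4(n+r)$ entries of the vectors $w_k$. Then $y$ satisfies the polynomial equations over $\Q$ expressing that $[F,F]\equiv0$ on $I_{b_\nu}$ for $1\le\nu\le r$.

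Vary $w_k$ in a direction $w\in\R^4$, where $k$ lies in the $\nu$th block. The derivative of $[F,F]$ is $0$ on $I_{b_\mu}$ for $\mu<\nu$, and it is $2(x-k)^m[F_{b_\nu}(x),w]$ on $I_{b_\nu}$. The Jacobian matrix with respect to the $w_k$ is thus block triangular, and its $\nu$th diagonal block has range $V_{b_\nu}Y_\nu$. By Lemma \ref{hidden.lem}(i) and \eqref{product.eq}, this range has dimension at least $5$. So \eqref{jacobian.eq} gives
\[
\trdeg\Q(y)\le4N+4(n+r)-5r=4n-1.
\]
This contradicts \eqref{zeros.eq} and completes the proof.
\end{proof}

\end{document}
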